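# Secure Rate-Distortion-Perception over Broadcast Channels Has No Single-Letter Characterization with Bounded Auxiliary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure rate-distortion-perception (RDP) coding, the reconstruction must be accurate, follow the source distribution, and be nearly independent of an eavesdropper's observation. The trade-off has a single-letter description for noiseless links and has remained open for broadcast channels (BCs). We prove that no formula with a fixed number of auxiliary variables of bounded alphabet size describes it for all discrete memoryless BCs. The impossibility already holds on a family of more-capable binary symmetric BCs whose noise components have an arbitrarily weak negative correlation. The source can be a fair bit under Hamming distortion, with the bandwidth ratio as a parameter, or range over ternary sources and distortion measures at one channel use per symbol. The impossibility also holds for five-letter sources over one fixed erasure BC with independent erasures and a stronger eavesdropper. For a Gaussian source over a bandwidth-matched Gaussian BC with independent noises, we determine the minimum common randomness rate exactly when the eavesdropper is at least as strong as the decoder, and to within 0.14 bit otherwise.

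## I. Introduction

Rate-distortion-perception (RDP) theory adds a realism constraint to lossy compression: the output must be distributed like the source [2]–[4]. Åhlgren and Günlü [1] further require that the output be hidden from an eavesdropper. This is the natural goal when the generated content is itself the asset to protect. The common randomness of the encoder and decoder then serves both as a seed for realism and as a secret key.

For a noiseless public link, [1] gives the exact region. For a broadcast channel (BC), it gives a single-letter inner bound. Its first version also stated a matching converse for more-capable BCs, which the revised version no longer claims. The BC region is therefore open, even for more-capable channels.

A formula might be expected. The wiretap channel has one [5], and so do its extensions with a shared key [6], [7]. Without secrecy, separate source and channel coding is known to be suboptimal under a realism constraint [8], [9], but hybrid coding improves on it with another single-letter bound [8].

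We show that no such improvement can be exact in general. Unlike a message, a reconstruction can contain channel noise, and noise that the eavesdropper cannot predict saves key. In the problems we study, the best way to use this noise combines a whole number of channel uses into each output symbol. The region then distinguishes the integers from all other real numbers. By a theorem of Wilkie [16], no entropy formula with bounded alphabets can do so.

Körner [10] raised the question of what single-letterization should mean. The impossibility results in [11], [12] concern channels with memory, and Watanabe [15] suggests that some memoryless problems may also lack a conventional formula. A bound on the auxiliary alphabets is an essential part of the question, since without one even the capacity region of the general BC has a single-letter expression [13], [14]. The property that we take from Wilkie's theorem, o-minimality, is applied to one-bit MIMO capacity in [17].

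### A. Main Contributions

- We prove that the secure RDP region over BCs has no single-letter characterization with bounded auxiliary alphabets. This holds on each of the three families in Table I, and it covers every fixed multi-letter extension (Theorem 4).
- For a fair bit over two independent, equally noisy binary symmetric channels, we find the minimum common randomness rate at an infinite sequence of distortions, given enough bandwidth. With correlated noises, we give a channel of zero secrecy capacity over which the Shannon-optimal distortion is securely achievable without common randomness (Corollary 1).
- For the bandwidth-matched quadratic Gaussian problem with independent noises, we give a closed-form rate. It is exact if the eavesdropper is at least as strong as the decoder or the distortion is the least possible. Otherwise it is within 0.14 bit of optimal (Theorem 5).

### B. Paper Outline

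Section II gives the model and defines single-letter formulas. Sections III and IV treat binary symmetric and erasure BCs. Section V deduces the impossibility theorem. Section VI gives the Gaussian example, and Section VII concludes. Three proofs are placed in the appendices.

### C. Notation

Logarithms are to base 2, except for $\ln$. We write $H_b$ for the binary entropy function and put $\bar H(u)=H_b(\min\{u,1/2\})$. For $u\in[0,1/2]$ and real $k>0$, let

$$u^{*k}=\tfrac12\big(1-(1-2u)^k\big).$$

For integer $k$, the modulo-2 sum of $k$ independent $\mathrm{Bern}(u)$ bits is $\mathrm{Bern}(u^{*k})$. With $\{x\}$ the fractional part of $x$, let

$$\vartheta(x)=\{x\}(1-\{x\}).$$

This function is 1-Lipschitz and vanishes exactly on the integers.

## II. System Models and Definitions

The source is $X^n\sim Q^n$. The encoder and decoder share uniform common randomness $C\in\mathcal C$, independent of $X^n$ and unknown to the eavesdropper. A stochastic encoder maps $(X^n,C)$ to an input $A^m$ of a memoryless BC $W_{BE|A}$. Here $m=\lfloor\kappa n\rfloor$, and $\kappa>0$ is the bandwidth ratio. A stochastic decoder maps $(B^m,C)$ to $Y^n$, while the eavesdropper observes $E^m$. The distortion measure $d$ is nonnegative and real-valued. All alphabets are finite, except in the Gaussian example.

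**Definition 1.** A pair $(R_0,D)$ is *achievable* if there are codes such that, as $n\to\infty$,

$$
\begin{aligned}
\tfrac1n\log|\mathcal C|&\le R_0+o(1) &&\text{(common randomness)}\\
\|P_{Y^n}-Q^n\|_{\rm TV}&\to0 &&\text{(realism)}\\
\tfrac1n\textstyle\sum_i\mathbb E\,d(X_i,Y_i)&\le D+o(1) &&\text{(distortion)}\\
I(Y^n;E^m)&\to0 &&\text{(strong secrecy)}.
\end{aligned}
$$

The region $\mathcal R_N(\kappa)$ is the closure of the set of achievable pairs. ◊

The region $\mathcal R_N(1)$ is the secure noisy RDP region of the revised version of [1].

**Definition 2.** Consider a family of problems with fixed alphabets. Its parameters are $\kappa$ and the entries of $Q$, $d$ and $W$. A *single-letter formula* is a finite statement about the parameters and $(R_0,D)$ built from:

- real variables and joint distributions of auxiliary random variables, whose number and finite alphabet sizes are the same throughout the family;
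- polynomial equations and inequalities, with real coefficients, in the parameters, $R_0$, $D$, the real variables, the probability masses, and the entropies of marginals;
- the connectives "and", "or", "not" and the quantifiers "there exists", "for all".

A *single-letter characterization* is such a formula that holds exactly when $(R_0,D)\in\mathcal R_N(\kappa)$, for every problem in the family. ◊

This definition allows mutual informations, Markov chains, marginal constraints, minimax expressions, closures and convex hulls. It includes the regions in [1] that have cardinality bounds, and their $\ell$-letter extensions for each fixed $\ell$.

**Definition 3.** For $\epsilon\in(0,1/4]$, $\beta\in[0,1]$ and $\delta\in[0,1/2)$, the *binary symmetric BC* $W_{\epsilon,\beta,\delta}$ is

$$B=A\oplus N,\qquad E_0=A\oplus N',\qquad E=E_0\oplus N''.$$

Both $N$ and $N'$ are $\mathrm{Bern}(\epsilon)$, with $\Pr[N=N'=1]=(1-\beta)\epsilon^2$. The bit $N''\sim\mathrm{Bern}(\delta)$ is independent of them. We write

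$$p=\Pr[N\ne N']=2\epsilon-2(1-\beta)\epsilon^2 .$$

The *erasure BC* $W_{\rm er}$ has a binary input. It delivers that input to the decoder with probability $1/4$ and, independently, to the eavesdropper with probability $1/2$. Each undelivered symbol is replaced by an erasure. ◊

For $\beta=0$ the noises of $W_{\epsilon,\beta,\delta}$ are independent. For $\delta>0$ the eavesdropper's channel is strictly noisier than the decoder's, so the BC is more-capable.

The *$\lambda$-dilution* of a source $Q_0$ emits a new symbol $\star$ with probability $1-\lambda$, and a sample of $Q_0$ otherwise. We set $d(\star,\star)=0$. If exactly one of $x,y$ is $\star$, then $d(x,y)$ equals a penalty $\Lambda$.

The *flagged bit* with parameter $q$ is a pair $(V,G)$ of independent bits, with $V$ fair and $G\sim\mathrm{Bern}(q)$. Its distortion is

$$d\big((v,g),(\hat v,\hat g)\big)=\mathbb 1\{\hat g=1,\ \hat v\neq v\}.$$

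**Table I. The three families. In $\mathcal F_1$ and $\mathcal F_2$, $\beta\in(0,1]$ is fixed and $\delta>0$.**

| Family | Source and distortion | Channel | Bandwidth ratio | Free parameters |
|---|---|---|---|---|
| $\mathcal F_1$ | fair bit, Hamming | $W_{\epsilon,\beta,\delta}$ | $\kappa$ | $\epsilon,\delta,\kappa$ |
| $\mathcal F_2$ | $\lambda$-dilution of the above, $\Lambda\ge1$ | $W_{\epsilon,\beta,\delta}$ | $1$ | $\epsilon,\delta,\lambda,\Lambda$ |
| $\mathcal F_3$ | $\lambda$-dilution of the flagged bit, $\Lambda=1$ | $W_{\rm er}$ | $1$ | $\lambda,q$ |

We use three general tools. The first is a converse. Every point of $\mathcal R_N(\kappa)$ is approached by a sequence of codes, and along it

$$R_0\ge H(Q)-\tfrac1nH(Y^n|C,E^m)-o(1).\tag{1}$$

Indeed,

$$\log|\mathcal C|\ge I(Y^n;C|E^m)=H(Y^n)-I(Y^n;E^m)-H(Y^n|C,E^m),$$

and realism gives $H(Y^n)=nH(Q)+o(n)$.

The second is the soft covering lemma, in Hayashi's form [18].

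**Lemma 1.** Let $(V,Z)$ be a pair of random variables, and let $V_1,\dots,V_M$ be independent copies of $V$. For $s\in(0,1]$,

$$\mathbb E\,\mathsf{KL}\Big(\frac1M\sum_jP_{Z|V=V_j}\,\Big\|\,P_Z\Big)\le\frac{\log e}{sM^s}\,\mathbb E\Big[\Big(\frac{dP_{Z|V}}{dP_Z}(Z)\Big)^{s}\Big].$$

For $n$ i.i.d. finite-alphabet pairs and small $s$, the bound tends to zero if the rate $\frac1n\log M$ exceeds the per-letter mutual information by a fixed amount.

The third tool exchanges bandwidth for dilution. It is proved in Appendix A.

**Lemma 2.** Suppose that the decoder's channel has positive capacity and that $(R_0,D)\in\mathcal R_N(k)$ for a source $Q_0$. Then, for all $\lambda>0$ below a threshold depending only on $k$ and that capacity,

$$\big(H_b(\lambda)+\lambda R_0,\ \lambda D\big)\in\mathcal R_N(1)$$

for the $\lambda$-dilution of $Q_0$, with any penalty $\Lambda$.

## III. Secure RDP over Binary Symmetric Broadcast Channels

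We begin with an inner and an outer bound. Define

$$\Phi(\mu)=2\mu-2\mu^2+2\beta\epsilon\mu-2\beta\epsilon^2\vartheta(\mu/\epsilon)+8\epsilon^2\mu .\tag{2}$$

Since $\vartheta$ is 1-Lipschitz, $\Phi$ is continuous and increasing on $[0,1/2]$.

**Theorem 1.** Consider a fair bit with Hamming distortion over $W_{\epsilon,\beta,\delta}$.

(a) If $k$ is an integer with $1\le k\le\kappa$, then $\big(1-H_b(p^{*k}),\ \epsilon^{*k}\big)\in\mathcal R_N(\kappa)$.

(b) Let $(R_0,D)\in\mathcal R_N(\kappa)$ with $D<1/2$. If $1/\epsilon$ is an integer, then

$$R_0\ge1-\bar H(\Phi(D))-\kappa H_b(\delta).\tag{3}$$

If $\beta=0$, then (3) holds for every $\epsilon$ with $\Phi(D)$ replaced by $D^{*2}$.

For $\beta=0$ we have $p^{*k}=(\epsilon^{*k})^{*2}$, so the bounds meet when $\delta=0$. For $\beta=1$ and $\epsilon=1/4$ we have $p=1/2$. This gives the following.

**Corollary 1.** In the setting of Theorem 1, let $\delta=0$.

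(a) If $\beta=0$ and $D=\epsilon^{*k}$ for an integer $1\le k\le\kappa$, the minimum common randomness rate is $1-H_b(D^{*2})$.

(b) If $\beta=1$ and $\epsilon=1/4$, then $(0,1/4)\in\mathcal R_N(1)$.

When $\delta=0$, the two marginal channels coincide and the secrecy capacity is zero. The inner bound [1, Theorem 2] then requires $R_0\ge I(X;Y)\ge1-H_b(D)$. Both parts of Corollary 1 go below this rate, so the withdrawn more-capable converse is false. Its proof takes an auxiliary variable containing $Y^n$ to be independent of the channel outputs given the input, although $Y^n$ is computed from $B^n$.

The converse in Theorem 1 rests on the next lemma. Its coloring step is an averaging argument of the kind used for the Erdős–Ko–Rado theorem [20].

**Lemma 3.** Let $\epsilon=1/L$ for an integer $L\ge4$. Let $f:\{0,1\}^m\to[0,1]$ be a random function independent of the noises, and put $\mu=\mathbb Ef(N^m)$. Then

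$$2\mu-2\,\mathbb E\big[f(N^m)f(N'^m)\big]\le\Phi(\mu).$$

*Proof.* Keep the law of $f$ fixed, and let $F(\beta)=\mathbb E[f(N^m)f(N'^m)]$. Jensen's inequality gives $F(0)\ge\mu^2$.

To bound $F(1)$, color the $m$ positions independently and uniformly with $L$ colors. Let $N^{(\ell)}$ be the indicator vector of color $\ell$. For $\ell\ne\ell'$, the pair $(N^{(\ell)},N^{(\ell')})$ has the law of $(N^m,N'^m)$ with $\beta=1$.

Given $f$ and the coloring, draw independent $\mathrm{Bern}(f(N^{(\ell)}))$ bits for $\ell=1,\dots,L$, and let $J$ be their sum. Then $\mathbb EJ=x$, where $x=L\mu$. Since $J$ is an integer,

$$(J-\lfloor x\rfloor)(J-\lfloor x\rfloor-1)\ge0 .$$

Taking expectations gives $\operatorname{Var}J\ge\vartheta(x)$. Hence

$$L^2F(1)\ge L(L-1)F(1)=\mathbb E[J(J-1)]\ge x^2-x+\vartheta(x),$$

that is, $F(1)\ge\mu^2-\epsilon\mu+\epsilon^2\vartheta(\mu/\epsilon)$.

For general $\beta$, expand $f$ in the orthonormal basis formed by products of the variables $(N_j-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$ [21]. Let $w_r$ be the expected sum of the squared coefficients of degree $r$. Then $\sum_rw_r=\mathbb Ef(N^m)^2\le\mu$.

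The correlation coefficient of $N$ and $N'$ is $-\beta\alpha$, where $\alpha=\epsilon/(1-\epsilon)\le2\epsilon<1$. Thus $F(\beta)=\sum_r(-\beta\alpha)^rw_r$, and

$$\big|F(\beta)-(1-\beta)F(0)-\beta F(1)\big|\le\sum_{r\ge2}\alpha^rw_r\le4\epsilon^2\mu .$$

Combining the three estimates yields

$$F(\beta)\ge\mu^2-\beta\epsilon\mu+\beta\epsilon^2\vartheta(\mu/\epsilon)-4\epsilon^2\mu ,$$

which is the claim. ∎

*Proof of Theorem 1.*

*Achievability.* We split each bit into shares, as is done in one-way secure computation to convert one binary symmetric channel into another [19].

Let $C$ select a word $v(C)\in\{0,1\}^n$ from a codebook. For each $i$, the encoder sends $k$ bits that are uniform subject to having modulo-2 sum $X_i\oplus v_i(C)$. Any remaining channel uses carry a constant. The decoder adds its $k$ received bits and $v_i(C)$. Then $Y^n$ is exactly uniform, and the distortion is $\epsilon^{*k}$.

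Since $X^n$ is uniform, the $kn$ shares are uniform and independent of $C$ and the noises. The same therefore holds for their noisy versions $E_{0,ij}$. Moreover,

$$Y_i=\Big(\bigoplus_{j=1}^kE_{0,ij}\Big)\oplus v_i(C)\oplus Z_i,\qquad Z_i=\bigoplus_{j=1}^k(N_{ij}\oplus N'_{ij}),$$

and the $Z_i$ are i.i.d. $\mathrm{Bern}(p^{*k})$. It follows that

$$I(Y^n;E^m)\le I(Y^n;E_0^m)=n-H\big(v(C)\oplus Z^n\big).$$

The right side is the divergence of $v(C)\oplus Z^n$ from the uniform law. By Lemma 1, it tends to zero for suitable codebooks whenever $R_0>1-H_b(p^{*k})$.

*Converse.* Run a second copy of the decoder on $(E_0^m,C)$ with fresh private randomness, and call its output $Y'^n$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(X,Y,Y')=(X_T,Y_T,Y'_T)$. Then

$$H(Y^n|C,E^m)\le H(Y^n|C,E_0^m)+H(E_0^m|E^m)\le nH(Y|Y')+mH_b(\delta).$$

For any source, (1) therefore gives

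$$R_0\ge H(Q)-H(Y|Y')-\kappa H_b(\delta)-o(1).\tag{4}$$

Let $\Theta=(T,X^n,C,A^m)$, which is independent of the noises. Given $\Theta$, let $f(z)$ be the probability that the decoder, on input $(A^m\oplus z,C)$, outputs a $T$th symbol different from $X_T$.

Given $\Theta$ and the noises, the events $\{Y\ne X\}$ and $\{Y'\ne X\}$ are independent, with probabilities $f(N^m)$ and $f(N'^m)$. Also $\mu=\mathbb Ef(N^m)\le D+o(1)$. The symbols are binary, so $Y\ne Y'$ exactly when one of the two events occurs and the other does not. By Lemma 3,

$$\Pr[Y\ne Y']=2\mu-2\,\mathbb E[f(N^m)f(N'^m)]\le\Phi(D)+o(1).\tag{5}$$

Fano's inequality and (4) give (3). If $\beta=0$, the expectation in (5) is at least $\mu^2$ for every $\epsilon$, so $\Pr[Y\neq Y']\le D^{*2}+o(1)$. ∎

The point in Theorem 1(a) is defined for every real $k>0$. When $\beta>0$, it is achievable on all our channels only if $k$ is an integer.

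**Theorem 2.** Fix $\beta\in(0,1]$. For real $k>0$, the following are equivalent.

(i) $k$ is an integer.

(ii) In $\mathcal F_1$, for all $\epsilon$ and $\delta$,

$$\big(1-H_b(p^{*k}),\ \epsilon^{*k}\big)\in\mathcal R_N(k).$$

(iii) In $\mathcal F_2$, for every $\epsilon$ there is $\lambda\in(0,1)$ such that, for all $\delta$ and $\Lambda$,

$$\big(H_b(\lambda)+\lambda(1-H_b(p^{*k})),\ \lambda\epsilon^{*k}\big)\in\mathcal R_N(1).$$

*Proof.* Theorem 1(a) shows that (i) implies (ii). Lemma 2 then gives (iii).

Suppose that $k$ is not an integer. Using $u^{*k}=ku-k(k-1)u^2+O(u^3)$, we find, as $\epsilon\to0$,

$$
\begin{aligned}
p^{*k}&=2k\epsilon+(2k+2\beta k-4k^2)\epsilon^2+O(\epsilon^3),\\
\Phi(\epsilon^{*k})&=2k\epsilon+\big(2k+2\beta k-4k^2-2\beta\vartheta(k)\big)\epsilon^2+O(\epsilon^3).
\end{aligned}
$$

Since $\beta\vartheta(k)>0$, we can fix $\epsilon=1/L$ such that

$$\Phi(\epsilon^{*k})<p^{*k}<1/2.\tag{6}$$

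For small $\delta>0$, the point in (ii) violates (3). So (ii) fails.

Now assume (iii), and take the $\lambda$ that it provides for this $\epsilon$. Let $\delta\to0$ and $\Lambda\to\infty$, choosing at each step a code so that all tolerances in Definition 1 tend to zero. Define $X,Y,Y'$ and $f$ as in the preceding converse.

The pairs $(X,Y)$ and $(X,Y')$ have the same law. Since $\Lambda\to\infty$, the distortion constraint forces the events $\{X=\star\}$, $\{Y=\star\}$ and $\{Y'=\star\}$ to agree up to probability $o(1)$.

Conditioned on $X\ne\star$, the function $f$ is still independent of the noises. Its mean is at most $\epsilon^{*k}+o(1)$, because $\Lambda\ge1$. All three symbols are then binary up to probability $o(1)$. As in (5), we obtain

$$\Pr[Y\ne Y'\mid X\ne\star]\le\Phi(\epsilon^{*k})+o(1).$$

Hence $H(Y|Y')\le\lambda H_b(\Phi(\epsilon^{*k}))+o(1)$. Substituting this and $H(Q)=H_b(\lambda)+\lambda$ into (4) gives

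$$H_b(p^{*k})\le H_b(\Phi(\epsilon^{*k})),$$

which contradicts (6). ∎

## IV. Secure RDP over an Erasure Broadcast Channel

Theorem 2 uses correlated noise and lets the channel vary. The integers also appear over the single channel $W_{\rm er}$, whose erasures are independent.

**Theorem 3.** For real $k>0$, consider $\mathcal F_3$ with $q=4^{-k}$. There is $\lambda\in(0,1)$ with

$$\big(H_b(\lambda)+\lambda\,8^{-k},\ 0\big)\in\mathcal R_N(1)$$

if and only if $k$ is an integer.

The converse uses an isoperimetric fact. An increasing event of probability $u$ under i.i.d. $\mathrm{Bern}(1/4)$ bits has probability at least $\sqrt u$ under fair bits, and subcubes are extremal; see [22] for this fact and its stability theory. We need a version that tolerates errors and does not assume monotonicity. It is proved in Appendix B.

**Lemma 4.** Let $(S_j,S'_j)$ be i.i.d. pairs of bits with $S_j\le S'_j$, $\mathbb ES_j=1/4$ and $\mathbb ES'_j=1/2$. Put

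$$\omega(y)=\sin^2(\pi\log y),\qquad\Psi(u,y)=u\big(\ln y-\tfrac12\ln u-c\,\omega(y)\big).$$

There is an absolute constant $c>0$ for which the following holds. Let $f:\{0,1\}^m\to[0,1]$ and $g:\{0,1\}^m\to\{0,1\}$, and put

$$u=\mathbb Ef(S^m),\qquad y=\mathbb Eg(S'^m),\qquad z=\mathbb E\big[f(S^m)(1-g(S'^m))\big].$$

Then, for every $\tau\in(0,1)$,

$$\Psi\big(u+\tau,\ y+\tau(1-y)\big)\ge-(z+\tau)\big(c+\ln\tfrac1\tau\big)-\tau .\tag{7}$$

*Proof of Theorem 3.*

*Achievability.* Let $k$ be an integer. By Lemma 2, it suffices to show that $(8^{-k},0)\in\mathcal R_N(k)$ for the undiluted flagged bit.

Split $V_i\oplus v_i(C)$ into $k$ shares, as in Theorem 1. If all shares arrive, the decoder outputs $(V_i,1)$. Otherwise it outputs a fresh fair bit and the flag $0$. The output has exactly the source law, and the distortion is zero.

Let $\mathcal I$ be the set of indices whose shares all reach both receivers. Each index belongs to $\mathcal I$ independently with probability $8^{-k}$. The output flags, $E^m$ and $C$ are mutually independent. Given all three, the output bits outside $\mathcal I$ are independent and fair. Those in $\mathcal I$ equal $v_i(C)$ plus a bit determined by $E^m$. Thus

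$$I(Y^n;E^m)=\mathbb E|\mathcal I|-H\big((v_i(C))_{i\in\mathcal I}\,\big|\,\mathcal I\big).$$

This is the divergence in Lemma 1 for an erasure channel of capacity $8^{-k}$. It tends to zero for suitable codebooks whenever $R_0>8^{-k}$.

*Converse.* Take codes approaching the stated point, with distortions $D_n\to0$. Define $T,X,Y,\Theta$ as before, and put $\Omega=(T,C,E^m)$. By (1),

$$R_0\ge H(Q)-H(Y|\Omega)-o(1),\qquad H(Q)=H_b(\lambda)+\lambda(1+H_b(q)).\tag{8}$$

Erase each symbol of $E^m$ independently with probability $1/2$, run the decoder on the result and $C$, and call its $T$th output $Y'$. Then $(\Theta,Y')$ has the law of $(\Theta,Y)$, and $X-\Omega-Y'$ is a Markov chain. The events $\{X=\star\}$, $\{Y=\star\}$ and $\{Y'=\star\}$ agree up to probability $o(1)$. Fano's inequality gives

$$H(Y|\Omega)\le\lambda H(Y|\Omega,X\ne\star)+o(1).\tag{9}$$

From now on, condition on $X\ne\star$. This preserves the Markov chain and the independence of $\Theta$ from the erasures. Write $X=(V,G)$, $Y=(\hat V,\hat G)$ and $Y'=(V',G')$. An output $\star$ is read as $(0,0)$, which changes entropies by $o(1)$. Realism gives $\Pr[\hat G=1]\to q$.

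Let $\eta=\sqrt{D_n}+1/n$. Let $\mathcal G$ be the event that the best estimate of $V$ from $\Omega$ has conditional error probability at most $\eta$. Outside $\mathcal G$, every estimate errs with probability greater than $\eta$, so

$$\eta\Pr[G'=1,\ \mathcal G^c]\le\Pr[G'=1,\ V'\ne V]\le D_n/\lambda .$$

Hence $\Pr[G'=1,\mathcal G^c]\to0$.

On $\mathcal G\cap\{\hat G=1\}$, the bit $\hat V$ equals the best estimate, except on an event of probability at most $\eta+D_n/\lambda$. Therefore

$$H(\hat V,\hat G|\Omega)\le H_b(q)+1-\Pr[\hat G=1,\ \mathcal G]+o(1).$$

Together with (8), (9) and $8^{-k}=q^{3/2}$, this yields

$$\Pr[\hat G=1,\ \mathcal G]\le q^{3/2}+o(1).\tag{10}$$

Let $S'^m$ mark the unerased positions of $E^m$, and let $S^m$ mark those that survive the additional erasures. Given $\Theta$, the indicator of $\mathcal G$ is a function $g(S'^m)$, and the conditional probability of $G'=1$ is a function $f(S^m)$. So (7) holds for the random variables

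$$u=\Pr[\hat G=1|\Theta],\qquad y=\Pr[\mathcal G|\Theta],\qquad z=\Pr[G'=1,\mathcal G^c|\Theta].$$

The two receivers have independent erasures, so the left side of (10) equals $\mathbb E[uy]$.

Pass to a subsequence along which $(u,y,z)$ converges in law. The limit satisfies $z=0$, $\mathbb Eu=q$ and $\mathbb E[uy]\le q^{3/2}$. It also satisfies (7), which is a closed condition. Letting $\tau\to0$ shows that, wherever $u>0$, we have $y>0$ and $y\ge\sqrt u\,e^{c\,\omega(y)}$. Consequently,

$$q^{3/2}\ge\mathbb E[uy]\ge\mathbb E[u^{3/2}]\ge q^{3/2}.$$

Equality holds throughout. Strict convexity forces $u=q$ almost surely. Then $y=\sqrt q=2^{-k}$ and $\omega(2^{-k})=0$, so $k$ is an integer. ∎

## V. Non-Existence of a Single-Letter Characterization

We now state the main result.

**Theorem 4.** None of the families $\mathcal F_1$, $\mathcal F_2$, $\mathcal F_3$ has a single-letter characterization in the sense of Definition 2. For the first two, this holds for every fixed $\beta\in(0,1]$.

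Moreover, on $\mathcal F_1$:

- every single-letter inner bound is strictly loose, for some channel, at each sufficiently large integer $\kappa$;
- every single-letter outer bound is strictly loose, for some channel, at each sufficiently large non-integer $\kappa$.

A formula for all sources and BCs, with cardinality bounds depending only on the alphabets, would specialize to each family. Thus the region $\mathcal R_N(1)$ of [1] has no such formula. By $\mathcal F_2$, it has none for more-capable BCs. By $\mathcal F_3$, it has none even if the cardinality bounds may depend arbitrarily on the channel and the distortion measure.

*Proof.* Wilkie's theorem [16] implies that the real exponential field is o-minimal: every subset of $\mathbb R$ defined by a first-order formula in $+,\cdot,<,\exp$ and real constants is a finite union of points and intervals.

A distribution on a fixed finite alphabet is a finite list of real variables, and its entropies can be expressed using $\exp$. So every single-letter formula is such a first-order formula. The functions $H_b(u)$, $u^{*k}$, $4^{-k}$ and $8^{-k}$ can be expressed in the same language.

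Suppose that one of the families has a single-letter characterization. Substitute it for membership in $\mathcal R_N$ in Theorem 2(ii), Theorem 2(iii) or Theorem 3, respectively. Together with the condition $k>0$, this gives a first-order formula whose only free variable is $k$. It defines the positive integers, which are not a finite union of points and intervals. This is a contradiction.

Next, substitute a single-letter inner bound in Theorem 2(ii). The resulting set of $k$ is contained in the positive integers, so it is finite. For an outer bound, the resulting set contains the positive integers, so it contains a half-line. These two facts give the remaining assertions. ∎

**Remark 1.** Theorem 4 does not exclude expressions with unbounded auxiliary alphabets, such as those in [13], [14]. It also does not exclude numerical approximation, or a formula for one particular source and channel.

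## VI. Gaussian Example

Running a second copy of the decoder also gives explicit results for Gaussian sources. Let $Q=\mathcal N(0,1)$, $d(x,y)=(x-y)^2$ and $\kappa=1$. The channel is

$$B=A+N,\qquad E=A+N'/\sqrt t,\qquad \tfrac1n\textstyle\sum_i\mathbb EA_i^2\le P,$$

where $N,N'$ are independent standard normals and $t,P>0$. Write the distortion as

$$D=2(1-\sqrt x),\qquad 0<x\le x_P=\frac P{1+P}.$$

The value $x_P$ is the limit imposed by the capacity of the decoder's channel. Let $K(x)$ be the minimum $R_0\geq 0$ with $(R_0,D)\in\mathcal R_N(1)$.

**Theorem 5.** If $t\ge1$, then

$$K(x)=\frac12\log\frac{1-x+tx}{(1-x)(1+tx)} .\tag{11}$$

If $t<1$, define

$$K^\circ(x)=\frac12\log\frac{1+tP}{(1+P)(1-x)(1+tx)} .$$

Then

$$K^\circ(x)-\frac12\log\frac{1+\min\{x,\,tx_P\}}{1+tx}\ \le\ K(x)\ \le\ \max\{K^\circ(x),0\}.\tag{12}$$

The subtracted term is zero at $x=x_P$ and is always less than $0.14$ bit.

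The proof is in Appendix C. The scheme superposes a digital signal on a secretly rotated copy of the source. Key-indexed rotations and hybrid coding have been used for source secrecy; see [23], [24]. Here the digital signal carries no source information and only helps to select the rotation.

For two equally strong receivers, (11) becomes $-\frac12\log(1-x^2)$. The expression in [1, Theorem 2] requires at least $-\frac12\log(1-x)$, and the ratio of this rate to the optimal one grows without bound as $x\to0$.

## VII. Conclusion

We showed that the secure RDP region over BCs has no single-letter characterization with bounded auxiliary alphabets. This holds for more-capable binary symmetric BCs with weakly correlated noise, and for one erasure BC with independent erasures.

Exact results remain possible in special cases, as Corollary 1 and Theorem 5 show. We have not closed the gap in (12). We also do not know whether more-capable BCs with independent noise components admit a single-letter characterization.

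## Appendix A: Proof of Lemma 2

Let $C_B$ be the capacity of the decoder's channel. Take $\lambda$ with $H_b(\lambda)<C_B/2$ and $\lambda k<1/2$, and let $\gamma>0$ be small.

In the first half of the channel block, send the pattern of positions holding $\star$. Compress it at rate $H_b(\lambda)+\gamma$, encrypt it with a one-time pad, and use a channel code. The error probability is exponentially small, and the eavesdropper's observation is independent of the pattern.

Next, list the symbols other than $\star$. Truncate the list, or extend it with fresh $Q_0$ samples, to length $n'=\lceil(\lambda+\gamma)n\rceil$. The result has law $Q_0^{n'}$ and is independent of the pattern. Send it in the second half of the block, using independent common randomness and a code for $Q_0$ that achieves $(R_0+\gamma,D+\gamma)$.

The decoder places the outputs of this code in the positions not marked $\star$. If it runs out, it uses fresh $Q_0$ samples.

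Let $Y_\circ^n$ be the output that would result from the true pattern. It satisfies realism and has distortion at most $(\lambda+\gamma)(D+\gamma)+o(1)$. The two halves are independent, so its leakage is at most that of the code for $Q_0$.

The actual output differs from $Y_\circ^n$ with exponentially small probability. Fano's inequality gives $H(Y^n|Y_\circ^n)\to0$, so all three properties carry over to $Y^n$. The common randomness rate is $H_b(\lambda)+\gamma+(\lambda+\gamma)(R_0+\gamma)$. Letting $\gamma\to0$ completes the proof. ∎

## Appendix B: Proof of Lemma 4

We show that, for small $c>0$ and all strictly positive functions $f,g$,

$$\mathbb E\,\Psi\big(f(S^m),g(S'^m)\big)\le\Psi(\mathbb Ef,\mathbb Eg).\tag{13}$$

It suffices to prove (13) for $m=1$. The general case follows by conditioning on the first $m-1$ pairs and using induction.

For $m=1$, put $u=\mathbb Ef$, $y=\mathbb Eg$ and

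$$a=\frac{f(1)}{4u},\qquad b=\frac{1+2a}3,\qquad r=\frac{g(1)}{2y}.$$

Under the law tilted by $f(S)/u$, the probabilities of $S=1$ and $S'=1$ are $a$ and $b$. Let $\mathrm{kl}$ denote binary divergence in nats, and let $\phi(v)=\omega(vy)$. Direct substitution gives

$$\Psi(u,y)-\mathbb E\Psi(f,g)=u\,(\Gamma-c\,\Xi),$$

where

$$
\begin{aligned}
\Gamma&=\Delta(a)+\mathrm{kl}(b\|r),\qquad \Delta(a)=\tfrac12\mathrm{kl}(a\|\tfrac14)-\mathrm{kl}(b\|\tfrac12),\\
\Xi&=\phi(1)-b\,\phi(2r)-(1-b)\,\phi(2-2r).
\end{aligned}
$$

We have $\Delta(\frac14)=\Delta'(\frac14)=\Delta(1)=0$ and

$$\Delta''(a)=\frac{1-2a}{2a(1-a)(1+2a)}.$$

Thus $\Delta$ is strictly convex on $[0,\frac12]$, and $\Delta(\frac12)>0$. By concavity, $\Delta(a)\ge2\Delta(\frac12)(1-a)$ on $[\frac12,1]$. Hence $\Gamma$ is nonnegative and lower semicontinuous on $[0,1]^2$, and it vanishes only at $(a,r)=(\frac14,\frac12)$ and $(1,1)$.

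We claim that $|\Xi|=O(\Gamma)$ uniformly in $y$. Note that $\phi'$ and $\phi''$ are bounded on $[\frac12,2]$ uniformly in $y$.

- *Near $(\frac14,\frac12)$.* Taylor's formula gives $\Xi=-\phi'(1)(2b-1)(2r-1)+O((2r-1)^2)$. Since $\Delta''(\frac14)>0$, Pinsker's inequality shows that $\Gamma$ is at least a positive constant times $(2b-1)^2+(2r-1)^2$.
- *Near $(1,1)$.* Since $\phi(2)=\phi(1)$, we have $|\Xi|=O((1-a)+(1-r))$. The bound on $\Delta$ gives $1-a=O(\Gamma)$. The Hellinger bound $\mathrm{kl}(b\|r)\ge(\sqrt{1-b}-\sqrt{1-r})^2$ gives $1-r\le2(1-b)+2\,\mathrm{kl}(b\|r)=O(\Gamma)$.
- *Elsewhere.* Here $|\Xi|\le1$, and $\Gamma$ is bounded away from zero.

This proves the claim, and hence (13) for small $c$.

Now apply (13) to $f+\tau$ and $\max\{g,\tau\}$, with $f,g$ as in the lemma. Its right side becomes the left side of (7).

On the left side of (13), the factor $\ln(\cdot)-c\,\omega(\cdot)$ is zero where $g=1$ and is at least $-c-\ln\frac1\tau$ where $g=0$. It therefore contributes at least $-(z+\tau)(c+\ln\frac1\tau)$. The remaining term is at least $-\frac12(1+\tau)\ln(1+\tau)\ge-\tau$. This gives (7). ∎

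## Appendix C: Proof of Theorem 5

We omit the superscript $n$ from vectors and write $|\cdot|$ for the Euclidean norm.

### A. Achievability

Put $a=x/(1-x)$, so that $a\le P$. Choose either $P'=a$ or $a<P'<P$. For each value $c$ of $C$ and each index $j\le2^{nR_d}$, independently draw $U(c,j)\sim\mathcal N(0,(P'-a)I)$ and a Haar orthogonal matrix $O(c,j)$.

The encoder picks $J$ uniformly and sends

$$A=U+\sqrt a\,OX,\qquad U=U(C,J),\quad O=O(C,J).$$

The decoder observes $U$ in white Gaussian noise of variance $1+a$. It recovers $J$ with exponentially small average error probability if

$$R_d<\tfrac12\log\big((1+P')(1-x)\big).\tag{14}$$

For $P'=a$ we take $R_d=0$, and there is nothing to decode.

With the correct index, the decoder computes

$$Z=\frac{B-U}{\sqrt{1+a}},\qquad Y_\circ=\chi\,\frac{O^{\mathsf T}Z}{|Z|},$$

where $\chi$ is the norm of a private standard Gaussian vector. Its actual output $Y$ is computed in the same way from the decoded index.

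For every codebook, $O^{\mathsf T}Z=\sqrt x\,X+\sqrt{1-x}\,O^{\mathsf T}N$ is standard Gaussian, and so is $Y_\circ$. Also $\mathbb E|Y_\circ-O^{\mathsf T}Z|^2=2\operatorname{Var}\chi\le2$. Thus $Y_\circ$ has distortion $D+o(1)$. Since $|Y|=\chi$, the Cauchy–Schwarz inequality shows that a vanishing decoding error probability changes the distortion by $o(1)$. Realism also holds.

For secrecy, first consider a single random pair $(U,O)$. The vector $OX$ is independent of $O$, and hence so is $(Z,E)$. The law of $(Y_\circ,E)$ is therefore $Q^n\times Q_E^n$, where $Q_E=\mathcal N(0,P'+1/t)$.

Apply Lemma 1 to the channel from $(U,O)$ to $(Y_\circ,E)$. For fixed $O$, the random map $Z\mapsto Y_\circ$ preserves $Q^n$. By data processing, the moment in Lemma 1 is at most the corresponding moment of $P_{ZE|U}$ relative to $Q^n\times Q_E^n$.

These are Gaussian product laws, so that moment equals $2^{nsI_s}$ for small $s$, where, as $s\to0$,

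$$I_s\to I(U_1,Z_1;E_1)=\frac12\log\frac{1+tP'}{1+tx}.$$

Here we used that $Z_1$ is independent of $U_1$ and that $\operatorname{Var}(E_1|U_1,Z_1)=x+1/t$. The codebook average of $I(Y_\circ;E)$ thus tends to zero if

$$R_0+R_d>\frac12\log\frac{1+tP'}{1+tx}.\tag{15}$$

Let $F$ indicate a decoding error. For a fixed codebook, $(F,Y,A)$ is independent of $N'$. Hence

$$I(Y;E|F=1)\le I(A;E|F=1)\le t\,\mathbb E\big[|A|^2\,\big|\,F=1\big].$$

Since $Y=Y_\circ$ when $F=0$,

$$I(Y;E)\le I(Y_\circ;E)+2H(F)+t\,\mathbb E\big[F|A|^2\big].$$

Averaged over codebooks, $\mathbb E|A|^4=O(n^2)$. So the last two terms have vanishing averages, by Jensen's and the Cauchy–Schwarz inequalities. The power constraint holds with probability tending to one, and hence some sequence of codebooks meets all requirements.

Combining (14) and (15), every positive rate

$$R_0>\frac12\log\frac{1+tP'}{(1+P')(1-x)(1+tx)}$$

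is achievable. Taking $P'=a$ gives the rate in (11). Letting $P'\to P$ gives the upper bound in (12).

### B. Converse

Write $\langle V,V'\rangle=\frac1n\mathbb E[V^{\mathsf T}V']$, with norm $\|\cdot\|$. By realism and Pinsker's inequality, the law of $(Y,E)$ is within $o(1)$ of $Q^n\times P_E$ in total variation.

Using a maximal coupling at the decoder, we may assume that $Y\sim Q^n$ exactly. Using another one conditionally on $E$, we generate from $(Y,E)$ a vector $\bar Y\sim Q^n$ that is independent of $E$.

Both changes occur with probability $o(1)$, and all the resulting vectors are standard Gaussian. The Cauchy–Schwarz inequality therefore gives $\|Y-\bar Y\|=o(1)$ and $\langle X,Y\rangle\ge\sqrt x-o(1)$.

Put $\Pi=\mathbb E[Y|A,C]$ and $x_n=\|\Pi\|^2$. Since $X-(A,C)-Y$ is a Markov chain, $\langle X,Y\rangle=\langle X,\Pi\rangle$. Thus $x_n\ge x-o(1)$.

We have $I(\bar Y;C,E)=I(\bar Y;C|E)\le\log|\mathcal C|$. For any further observation $G$ and any function $\zeta$ of $(C,E,G)$, the Gaussian rate-distortion bound gives

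$$\|Y-\zeta\|^2\ge2^{-2R_0-\frac2nI(\bar Y;G|C,E)}-o(1).\tag{16}$$

Let $h(c,b)=\mathbb E[Y|C=c,B=b]$.

*Case $t\ge1$.* Let $B'=E+\sqrt{1-1/t}\,N''$, with $N''$ a fresh standard Gaussian vector. Put $\zeta_0=\mathbb E[h(C,B')|C,E]$.

Given $(A,C)$, the vector $\zeta_0$ is independent of $Y$ and has mean $\Pi$. Hence $\langle Y,\zeta_0\rangle=x_n$. The standard Gaussian vectors $B'-A$ and $N'$ have maximal correlation $1/\sqrt t$, as their Hermite expansions show [21]. It follows that

$$\|\zeta_0\|^2\le x_n+(1-x_n)/t .$$

Apply (16) with constant $G$ and the best scalar multiple of $\zeta_0$. This gives

$$2^{-2R_0}\le1-\frac{x_n^2}{x_n+(1-x_n)/t}+o(1).$$

The right side decreases in $x_n$, and at $x$ it equals $(1-x)(1+tx)/(1-x+tx)$. This proves (11).

*Case $t<1$.* The linear estimate $\frac{tP}{1+tP}E$ of $A$ has mean squared error at most $\frac P{1+tP}$ per coordinate. Let $G_s$ be $A$ plus white Gaussian noise of variance $1/s$, independent of $(A,C,E)$. The maximum-entropy bound gives

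$$I(A;G_s|C,E)\le\frac n2\log\Big(1+\frac{sP}{1+tP}\Big).\tag{17}$$

First take $G=A$ and $\zeta=\Pi$ in (16). Since $\bar Y$ is generated from $(C,B,E)$, we have $I(\bar Y;A|C,E)\le I(A;B|C,E)$. With $s=1$ in (17), we obtain

$$(1-x)(1+tx_P)\ge2^{-2R_0}\,\frac{1+tP}{1+P}.\tag{18}$$

Next take $G=G_{1-t}$ with fresh noise, and put $B'=tE+(1-t)G$. Given $(A,C)$, the vector $B'$ is an independent copy of $B$. For $\zeta=x_nh(C,B')$ we therefore have $\|Y-\zeta\|^2\le1-x_n^2$. Also $I(\bar Y;G|C,E)\le I(A;G|C,E)$. Now (16) and (17) give

$$(1-x)(1+x)\ge2^{-2R_0}\,\frac{1+tP}{1+P}.\tag{19}$$

Inequalities (18) and (19) yield the lower bound in (12). Finally, with $w=\min\{x,t\}$, the subtracted term in (12) is at most

$$\frac12\log\frac{1+w}{1+w^2}\le\frac12\log\frac{1+\sqrt2}2<0.14 .\qquad∎$$
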